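# Data-Independent Convergence of Cutting Planes Corresponding to Uniquely Liftable Simplices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dey and Wolsey showed that the inequalities derived from two of the three categories of maximal lattice-free triangles have a unique minimal lifting. It has been unclear how much uniquely liftable inequalities can achieve beyond the plane, since a constant-factor approximation by one round of $n$-row cuts requires lattice-free sets with more than $2^{n-1}$ facets. We study the simplices $\{y\ge 0\mid \theta\cdot y\le 1\}$, where $\theta$ is positive with coordinate sum one. They give the Gomory mixed integer cut in dimension one and triangles of these two categories in dimension two, and their minimal lifting is unique in every dimension.

We prove that, for every rational mixed integer linear program with $n$ integer variables and a finite optimum, polynomially many rounds (in $n$) of these cuts halve the integrality gap. The bound does not depend on the coefficients, the number of constraints or the number of continuous variables. Each cut comes from at most $n$ aggregated rows, and a round may contain $(2n)^{O(n^2)}$ cuts. For $n\ge2$, no data-independent bound exists for intersection cuts from fewer than $n$ rows. We also consider all uniquely liftable maximal lattice-free sets in $\mathbb R^n$ together. In the worst case, they close no fixed fraction of the gap in one round if $n\ge3$, and they converge no faster than geometrically if $n\ge4$.

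## 1 Introduction

The work of Andersen et al. [1] renewed interest in cutting planes derived from several rows

$$x=f+\sum_{j} r^j s_j,\qquad x\in\mathbb Z^k,\quad s\ge 0. \tag{1}$$

If $B$ is a lattice-free convex set with $f$ in its interior and $\pi$ is the gauge function of $B-f$, then the intersection cut $\sum_j\pi(r^j)s_j\ge1$ is valid (Balas [5]). When some $s_j$ are integer, their coefficients can be improved by lifting. Dey and Wolsey [17] proved that the minimal lifting is unique for maximal lattice-free triangles with integral vertices and one integer point inside each side (Type 1), and for those with several integer points inside one side (Type 2). They showed that uniqueness can fail for the remaining triangles (Type 3). Uniquely liftable sets in higher dimension were then studied in [2, 7, 9, 12].

Such inequalities are of interest to the extent that they achieve something Gomory mixed integer cuts (GMIC) cannot. For two rows and continuous $s$, they do. Split cuts can be arbitrarily weak (Basu et al. [6]), while Type 2 triangles approximate the convex hull of (1) within a factor $3/2$ (Awate et al. [4]). For more rows there is the following obstacle.

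**Theorem 1 (Averkov, Basu and Paat [3]).** *Let $i\ge2$. The intersection cuts from lattice-free polyhedra with at most $i$ facets approximate the convex hull of every rational system (1) within a factor depending only on $k$ if and only if $i>2^{k-1}$.* □

The guarantees in [3, 9] for simplices and for uniquely liftable sets deteriorate with the denominator of $f$.

Cuts can also be applied in rounds. Iterated split closures converge to the mixed integer hull (Owen and Mehrotra [21], Del Pia and Weismantel [16]), though not always finitely (Cook et al. [14]). Convergence is finite if all integral lattice-free polyhedra are used [16]. These results give no rate that is uniform in the data. Bhardwaj and Narayanan [10, 11] recently bounded the split rank of pure integer polyhedra by polynomials in the length of the input.

The aim of this paper is to show that the $k$-dimensional analogues of the right-angled triangles of Types 1 and 2, which we call *right simplices*, give a rate depending only on the number of integer variables. Below, $\operatorname{val}(C)$ is the infimum of the objective over $C$, $P_I$ is the mixed integer hull of $P$, and $\omega=O(n\log^3 2n)$ is the constant of the flatness theorem.

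**Theorem 2.** *Let $T=6912\,n^2(n+1)\,\omega^2$. Let $P\subseteq\mathbb R^n\times\mathbb R^d$ be a rational polyhedron that meets $\mathbb Z^n\times\mathbb R^d$, and let the objective be rational, linear and bounded below on $P$. For every integer $m\ge0$ there are $mT$ rounds of right simplex cuts, each with at most $(2n)^{O(n^2)}$ cuts, that produce a polyhedron $P'$ with*

$$\operatorname{val}(P_I)-\operatorname{val}(P')\le 2^{-m}\big(\operatorname{val}(P_I)-\operatorname{val}(P)\big).$$

Theorem 2 bounds the rank and the number of cuts. It is an existence result, and its proof uses the optimal value to select the cuts.

In Sect. 2 we fix notation. In Sect. 3 we present right simplices and their lifting function, and show that their cuts come from systems of the form (1). Theorem 2 is proved in Sect. 4. In Sect. 5 we show that $n$ rows and $\Omega(n)$ rounds are necessary. In Sect. 6 we show that using all uniquely liftable sets neither reduces the rounds to one (for $n\ge3$) nor makes convergence finite (for $n\ge4$). We conclude in Sect. 7.

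## 2 Preliminaries

We write the points of $\mathbb R^n\times\mathbb R^d$ as $X=(x,x')$ and regard functions of $x$ as functions of $X$. We call $X$ a *mixed integer point* if $x\in\mathbb Z^n$. The convex hull of the mixed integer points of a set $C$ is denoted by $C_I$. If $P$ is a rational polyhedron and $P_I\neq\emptyset$, then $P_I$ is a rational polyhedron with the same recession cone (Meyer [19]). The symbol $\|\cdot\|$ denotes the Euclidean norm, and $\{a\}$ is the fractional part of $a$.

A set $B\subseteq\mathbb R^n$ is *lattice-free* if it is closed, convex and full-dimensional and has no integer point in its interior. We put

$$C\ominus B=\{X\in C\mid x\notin\operatorname{int}B\}.$$

**Definition 1.** *Let $\mathcal B$ be a family of lattice-free sets and let $C$ be a closed convex set. A $B$-cut for $C$ is a linear inequality valid for $C\ominus B$. A round replaces $C$ by its intersection with any collection of $B$-cuts for $C$, where $B$ ranges over $\mathcal B$. The result of $r$ rounds that use all such cuts is denoted by $C^{(r)}$.* □

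Cuts retain all mixed integer points, and the result of any $r$ rounds contains $C^{(r)}$. The *fraction of the gap closed* by $r$ rounds is

$$\frac{\operatorname{val}(P^{(r)})-\operatorname{val}(P)}{\operatorname{val}(P_I)-\operatorname{val}(P)}.$$

We use the flatness theorem in the following form.

**Theorem 3 (Reis and Rothvoss [22]).** *There is a positive integer $\omega=\omega(n)=O(n\log^3 2n)$ with the following property. If $1\le m\le n$ and $Q\subseteq\mathbb R^m$ is a nonempty rational polyhedron without integer points, then some nonzero linear form with integer coefficients varies by at most $\omega$ on $Q$.* □

The theorem is usually stated for convex bodies. To reduce to that case, project $Q$ along the linear span of its recession cone and thicken the resulting polytope slightly. The recent preprint [23] gives $\omega=O(n)$, which yields $T=O(n^5)$.

## 3 Right Simplices and Their Lifting Function

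A *frame* is a list $u=(u_1,\dots,u_k)$ of affine functions on $\mathbb R^n$ with integer coefficients and constant terms, whose linear parts belong to a basis of $\mathbb Z^n$.

**Definition 2.** *For $\theta\in\mathbb R^k$ with $\theta>0$ and $\sum_i\theta_i=1$, let*

$$\Delta(\theta)=\{y\in\mathbb R^k\mid y\ge0,\ \theta\cdot y\le1\}.$$

*A right simplex in $k$ rows is a set $\{x\in\mathbb R^n\mid u(x)\in\Delta(\theta)\}$, where $u$ is a frame.* □

A positive integer vector $y$ has $\theta\cdot y\ge1$, so $\Delta(\theta)$ is lattice-free. It is maximal, because the points $\mathbf 1$ and $\mathbf 1-e_i$ lie in the relative interiors of its facets. For $k=1$ we obtain the splits. For $k=2$ we obtain a triangle of Type 1 if $\theta_1=\theta_2$, and of Type 2 otherwise.

Uniqueness of the lifting for $\Delta(\theta)$ is known; see Averkov and Basu [2], and [12] for equal weights. We include a short proof that also gives a formula. A pair $(\phi,\pi)$ of nonnegative functions is *valid* if using $\phi$ for the integer $s_j$ and $\pi$ for the continuous $s_j$ gives a valid inequality for (1), whatever the columns are.

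**Proposition 1.** *Let $f\in\operatorname{int}\Delta(\theta)$, let $\pi$ be the gauge function of $\Delta(\theta)-f$, and let $\phi(p)=\min_{z\in\mathbb Z^k}\pi(p+z)$. For $\lambda\ge0$,*

$$\phi(p)\le\lambda\iff\sum_i\theta_i\{p_i+\lambda f_i\}\le\lambda. \tag{2}$$

*The pair $(\phi,\pi)$ is valid, and $\phi'\ge\phi$ for every valid pair $(\phi',\pi)$.*

*Proof.* We have $\pi(p+z)\le\lambda$ exactly when $p+z+\lambda f\ge0$ and $\theta\cdot(p+z+\lambda f)\le\lambda$. Taking each $z_i$ as small as possible gives (2). The pair is valid because integer vectors may be added to the columns of integer variables.

Let $0\le\lambda<\phi(p)$. By (2),

$$\sum_i\theta_i\{-p_i-\lambda f_i\}\le1-\sum_i\theta_i\{p_i+\lambda f_i\}<1-\lambda.$$

Applying (2) again gives $\phi(-f-p)\le1-\lambda$. So there is a vector $w$ with $f+p+w\in\mathbb Z^k$ and $\pi(w)\le1-\lambda$. Validity of $(\phi',\pi)$ at this solution gives $\phi'(p)\ge\lambda$. □

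By (2), the function $\phi$ can be evaluated by bisection on $[0,1]$. We next show that the cuts of Definition 1 are intersection cuts from $k$ aggregated rows. The argument extends that of Nemhauser and Wolsey [20] for splits; see Dash et al. [15] for the plane.

**Proposition 2.** *Let $C=\{X\mid s_j(X)\ge0,\ 1\le j\le N\}$ with each $s_j$ affine, and let $B$ be the right simplex given by $u$ and $\theta$. Let $g\ge0$ be a $B$-cut for $C$, where the affine function $g$ has a finite negative minimum on $C$. Then there is an identity $u=f+\sum_jr^js_j$ with $f\in\operatorname{int}\Delta(\theta)$ such that $s\ge0$ and $\sum_j\pi(r^j)s_j\ge1$ imply $g\ge0$.*

*Proof.* Let $b_0=1-\theta\cdot u$ and $b_i=\theta_iu_i$ be the barycentric coordinates. For each $i$ there is $\lambda_i\ge0$ with $g+\lambda_ib_i\ge0$ on $C$. This follows from linear programming duality if $b_i\le0$ somewhere on $C$. Otherwise $b_i$ has a positive minimum on $C$, and any large $\lambda_i$ works.

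Since $g$ is negative somewhere on $C$, each $\lambda_i$ is positive. Scale $g$ so that the numbers $\kappa_i=1/\lambda_i$ sum to one. By Farkas' lemma,

$$b_i+\kappa_ig=\sum_ja_{ij}s_j+c_i,\qquad a_{ij},c_i\ge0.$$

Put $a_j=\sum_ia_{ij}$ and $c=\sum_ic_i$. Summing over $i$ gives $g=\sum_ja_js_j-(1-c)$, so $c<1$. Substituting for $g$, we obtain

$$b_i=\big[c_i+\kappa_i(1-c)\big]+\sum_j(a_{ij}-\kappa_ia_j)s_j.$$

The terms in brackets are positive and sum to one, so they are the barycentric coordinates of an interior point $f$. The coefficients of $s_j$ sum to zero and define a vector $r^j$. Finally,

$$\pi(r^j)=\max_i\frac{\kappa_ia_j-a_{ij}}{c_i+\kappa_i(1-c)}\le\frac{a_j}{1-c}.\qquad\square$$

Thus every cut needed in Theorem 2 is implied by applying the pair $(\phi,\pi)$ of Proposition 1 to at most $n$ aggregated rows.

## 4 Halving the Integrality Gap

Let $P$ be as in Theorem 2, and suppose that the gap is positive. Rescale the objective to a rational affine function $t$ with minimum $0$ on $P$ and minimum $1$ on $P_I$. Put

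$$\Lambda=16n\omega,\qquad\text{so that}\qquad T=27(n+1)\Lambda^2.$$

As in Lenstra's algorithm [18] and the cutting plane proofs of Cook et al. [13], we choose flat directions in successive slices of $P$. Treating the slices one after another would take exponentially many rounds. Instead, we record each flat direction through a function that is nonnegative on all of $P$, so that it remains useful when we pass to another slice. Progress is measured by a concave function of these quantities. A potential of a related kind, built from logarithms of slacks, is used for split cuts in [11].

**Definition 3.** *A node of depth $k$, where $0\le k\le n$, consists of a frame $u_1,\dots,u_k$, rational affine functions $q_1,\dots,q_k$ of $x$, and rational numbers $\lambda_1,\dots,\lambda_k\in[0,8\omega]$ such that for $1\le i\le k$:*

1. *$u_i=q_i+\sum_{j<i}\mu_{ij}q_j+\text{constant}$, with $|\mu_{ij}|\le1/2$;*
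2. *the function $\ell_i=q_i+\lambda_it$ is nonnegative on $P$.*

*We put $\ell_0=\Lambda t$ and $\ell=(\ell_0,\dots,\ell_k)$.* □

Substituting $q_j=\ell_j-(\lambda_j/\Lambda)\ell_0$ in the first condition gives an identity

$$u=M\ell+\gamma,\qquad |M_{ij}|\le1. \tag{3}$$

Here the entries in the column of $\ell_0$ have absolute value at most $8n\omega/\Lambda=1/2$.

The next proposition shows that a single linear inequality in $u$ can take the place of the $k$ equations that define a slice.

**Proposition 3.** *Given a node of depth $k$ and $z\in\mathbb Z^k$, there is $\xi\in\mathbb Q^k$ such that the set*

$$A=\{X\in P\mid t(X)\le3/4,\ \ \xi\cdot(u(X)-z)\le0\}$$

*has one of the following properties:*

1. *$A$ is empty.*
2. *$k<n$, and the node extends to a node of depth $k+1$ with $\ell_{k+1}\le\omega$ on $A$.*

*Proof.* The slice $S=\{X\in P\mid u(X)=z,\ t(X)\le7/8\}$ contains no mixed integer point.

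Suppose that $S$ is empty. By Farkas' lemma there are rational $\xi$ and $\lambda\ge0$ with $\xi\cdot(u-z)+\lambda(t-7/8)>0$ on $P$. Then $A$ is empty.

Suppose that $S$ is nonempty. Then $k<n$, since for $k=n$ the equations $u=z$ force $x$ to be integral. Complete $u$ to a frame of $n$ functions. The image of $S$ under the $n-k$ new functions is a rational polyhedron without integer points. By Theorem 3 there are a nonzero integer combination $v$ of the new functions and a rational $\beta$ with $\beta\le v\le\beta+\omega$ on $S$. We may take the coefficients of this combination relatively prime, so that $(u_1,\dots,u_k,v)$ is a frame.

By linear programming duality there are rational $\xi',\xi''$ and $\lambda',\lambda''\ge0$ such that the functions

$$\begin{aligned}
L'&=v-\beta+\xi'\cdot(u-z)+\lambda'(t-7/8),\\
L''&=\beta+\omega-v+\xi''\cdot(u-z)+\lambda''(t-7/8)
\end{aligned}$$

are nonnegative on $P$. Let $\xi=\xi'+\xi''$. On $A$ we have

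$$0\le L'+L''\le\omega-(\lambda'+\lambda'')/8.$$

If $A$ is nonempty, it follows that $\lambda'\le8\omega$ and that $L'\le\omega$ on $A$. Put $\lambda_{k+1}=\lambda'$ and $q_{k+1}=L'-\lambda't$. Then $q_{k+1}$ is a function of $x$, and $\ell_{k+1}=L'$.

Up to a constant, $v-q_{k+1}$ is a linear combination of $u_1,\dots,u_k$, and hence of $q_1,\dots,q_k$. Add integer multiples of $u_k,u_{k-1},\dots,u_1$ to $v$, in this order, to bring the coefficients of $q_k,q_{k-1},\dots,q_1$ into $[-1/2,1/2]$. This is the usual size reduction of a lattice basis. The resulting function is $u_{k+1}$. □

We have no bound on $\xi$, and none is needed, because a right simplex can have $\xi$ as the normal of its slanted facet.

**Construction 1.** Let $\Gamma_k$ be the set of vectors $a=(a_0,\dots,a_k)\ge0$ with $\|a\|_1\le\Lambda$ whose coordinates are multiples of $1/(4(n+1))$. Start from the node of depth $0$. For each node $\nu$ obtained, of depth $k$, and for each $a\in\Gamma_k$, do the following.

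1. Choose $z\in\mathbb Z^k$ with $\|Ma+\gamma-z\|_\infty\le1/2$, and take $\xi$ from Proposition 3. If $A$ is nonempty, add the extended node and call it the *child* of $(\nu,a)$.

2. If $\xi\ne0$, let $B_{\nu,a}$ be the right simplex with frame $1-\operatorname{sign}(\xi_i)(u_i-z_i)$ and weights $|\xi_i|/\|\xi\|_1$, where $i$ ranges over the support of $\xi$. If $\xi=0$, which includes the case $k=0$, let $B_{\nu,a}=\emptyset$. In both cases,

$$x\notin\operatorname{int}B_{\nu,a}\ \Longrightarrow\ \|u(x)-z\|_\infty\ge1\ \text{ or }\ \xi\cdot(u(x)-z)\le0. \tag{4}$$

3. Define the affine function

$$g_{\nu,a}=\sum_{j=0}^k\Big(1-\frac{a_j}{4\Lambda}\Big)\ell_j.$$

Let $P_0=P$. Obtain $P_{r+1}$ from $P_r$ by adding, for all pairs $(\nu,a)$, the inequality

$$g_{\nu,a}(X)\ge\min\{g_{\nu,a}(Y)\mid Y\in P_r\ominus B_{\nu,a}\}.\qquad\square \tag{5}$$

The minimum in (5) is attained and rational. Indeed, $g_{\nu,a}\ge0$ on $P$, and $P_r\ominus B_{\nu,a}$ is a nonempty finite union of rational polyhedra. Each inequality (5) is a right simplex cut for $P_r$, or is redundant. Depths do not exceed $n$, and $|\Gamma_k|\le(4(n+1)\Lambda+1)^{n+1}$. Hence there are $(2n)^{O(n^2)}$ pairs $(\nu,a)$.

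**Proposition 4.** *For Construction 1, $t>1/2$ on $P_T$.*

*Proof.* We proceed in four steps.

1. *The potential.* For a nonnegative vector $w$ of any length, put

$$F(w)=\|w\|_1-\frac{\|w\|^2}{8\Lambda},\qquad\text{and let}\qquad\delta=\frac1{128(n+1)\Lambda}.$$

If $\|w\|_1\le\Lambda$, then $\|w\|^2\le\Lambda\|w\|_1$, so $F(w)\ge\frac78\|w\|_1\ge0$. Therefore

$$\|w\|_1\le\Lambda\ \text{ and }\ F(w)\le\tfrac58\Lambda\quad\Longrightarrow\quad\|w\|_1\le\tfrac34\Lambda. \tag{6}$$

We also have

$$\tfrac12\Lambda+n(\omega+\delta)+\delta\le\tfrac12\Lambda+n\omega+1\le\tfrac58\Lambda. \tag{7}$$

2. *The induction.* Suppose that some point of $P_T$ has $t\le1/2$. For $i=0,\dots,T$ we shall find a point $X\in P_{T-i}$ and a node $\nu$ of the construction, of some depth $k$, with

$$\|\ell(X)\|_1\le\tfrac34\Lambda,\qquad F(\ell(X))\le\tfrac12\Lambda+k(\omega+\delta)-3(i-k)\delta. \tag{8}$$

For $i=0$, take the given point and the node of depth $0$.

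Assume that (8) holds for some $i<T$. Round the coordinates of $\ell(X)$ down to obtain $a\in\Gamma_k$. Then

$$\|\ell(X)-a\|^2\le\frac1{16(n+1)}=8\Lambda\delta.$$

Write $g=g_{\nu,a}$. Since $X$ satisfies (5), there is a point $Y\in P_{T-i-1}\ominus B_{\nu,a}$ with $g(Y)\le g(X)$. The identity

$$F(\ell)=g+\frac{\|a\|^2-\|\ell-a\|^2}{8\Lambda}$$

now gives

$$F(\ell(Y))\le F(\ell(X))+\delta-\frac{\|\ell(Y)-a\|^2}{8\Lambda}. \tag{9}$$

The weights in $g$ lie in $[3/4,1]$, so

$$\tfrac34\|\ell(Y)\|_1\le g(Y)\le g(X)\le\|\ell(X)\|_1\le\tfrac34\Lambda.$$

By (7), (8) and (9), $F(\ell(Y))\le\frac58\Lambda$. Hence (6) gives $\|\ell(Y)\|_1\le\frac34\Lambda$. In particular, $t(Y)\le3/4$.

3. *The two cases of (4).* Suppose first that $\|u(Y)-z\|_\infty\ge1$. By (3) and the choice of $z$,

$$\tfrac12\le\|M(\ell(Y)-a)\|_\infty\le\sqrt{n+1}\,\|\ell(Y)-a\|.$$

The fraction in (9) is then at least $4\delta$, so $F(\ell(Y))\le F(\ell(X))-3\delta$. Thus $Y$ and $\nu$ satisfy (8) for $i+1$.

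Suppose next that $\xi\cdot(u(Y)-z)\le0$. Then $Y$ lies in the set $A$ of Proposition 3. So the child of $(\nu,a)$ exists, and $0\le\ell_{k+1}(Y)\le\omega$. Appending this coordinate to $\ell(Y)$ increases both $F$ and $\|\cdot\|_1$ by at most $\omega$. Together with (9), this gives the second inequality of (8) for $i+1$ and $k+1$. The extended vector has $1$-norm at most $\frac34\Lambda+\omega\le\Lambda$, so (6) and (7) give the first inequality. Thus $Y$ and the child satisfy (8) for $i+1$.

4. *The contradiction.* For $i=T$, (7) and (8) give $0\le\frac58\Lambda-3(T-n)\delta$. This means that

$$T\le\tfrac{80}3(n+1)\Lambda^2+n<27(n+1)\Lambda^2=T.\qquad\square$$

*Proof of Theorem 2.* By Proposition 4, the gap of $P_T$ is at most half the gap of $P$. The polyhedron $P_T$ is rational and has the same mixed integer points as $P$. Repeat the construction $m$ times, stopping if the gap becomes zero. □

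If all cuts are used, the bound holds for all objectives at once.

**Corollary 1.** *Let $C\subseteq\mathbb R^n\times\mathbb R^d$ be a rational polyhedron or a compact convex set, with $C_I\ne\emptyset$. For the family of right simplices,*

$$C_I\subseteq C^{(mT)}\subseteq2^{-m}C+(1-2^{-m})C_I.$$

*Proof.* If $C$ is a rational polyhedron, so is the set on the right. Apply Theorem 2 to the linear part of each inequality in a rational description of that set.

If $C$ is compact, write it as the intersection of a decreasing sequence of rational polytopes. By compactness, these polytopes converge to $C$ and their mixed integer hulls converge to $C_I$. The inclusion passes to the limit. □

**Corollary 2.** *Consider a feasible rational system (1) in which $h$ of the variables $s_j$ are integer, and let $n=k+h$. If $\alpha\ge0$ is rational and $\alpha\cdot s\ge1$ is valid, then $\alpha\cdot s\ge1-2^{-m}$ is obtained by $mT$ rounds of right simplex cuts.* □

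For example, let $k=2$ and $h=0$. Up to a factor $1-\varepsilon$, every inequality from a Type 3 triangle or a quadrilateral is obtained by $O(\log(1/\varepsilon))$ rounds of splits and triangles of Types 1 and 2. The implied constant is absolute.

## 5 Fewer Rows or Fewer Rounds

A lattice-free set in $\mathbb R^n$ that is defined through fewer than $n$ linear forms is unbounded, and so is a lattice-free polyhedron with at most $n$ facets. The next theorem therefore shows that both $n$ rows and $n+1$ facets are needed in Theorem 2. In particular, GMIC admit no such bound.

**Theorem 4.** *Let $n\ge2$, and let $\mathcal B$ consist of all unbounded lattice-free sets in $\mathbb R^n$. For every $r\ge1$ and $0<\varepsilon<1$ there is a rational polytope in $\mathbb R^n\times\mathbb R$, with a finite positive gap, for which $r$ rounds close a fraction less than $\varepsilon$ of the gap.*

*Proof.* Every lattice-free set lies in a maximal one, whose recession cone is a linear space [8]. Hence for each $B\in\mathcal B$ there is a unit vector $\rho$ such that $\operatorname{int}B$ misses $\mathbb Z^n+\mathbb R\rho$. Fix $\xi\in\mathbb R^n$ with coordinates linearly independent over $\mathbb Q$, and consider the open convex cone

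$$K=\{(x,t)\mid\xi\cdot x>0,\ t>\|x\|\}.$$

1. *For each $0<\delta<1$ there is $\eta>0$ such that every set $\mathbb Z^n+\mathbb R\rho$ contains a point $p$ with $\|p\|\le\delta$ and $\xi\cdot p\ge\eta$.*

   First fix $\rho$. We find $z\in\mathbb Z^n$ and $\sigma\in\mathbb R$ with $\|z+\sigma\rho\|<\delta$ and $\xi\cdot(z+\sigma\rho)>0$. If $\xi\cdot\rho\ne0$, take $z=0$ and a small $\sigma$ of the right sign. If $\xi\cdot\rho=0$, Dirichlet's approximation theorem gives a nonzero $z$ at distance less than $\delta$ from $\mathbb R\rho$. Then $\xi\cdot z\ne0$, and we change signs if necessary.

   The same $z$ and $\sigma$ work on a neighborhood of $\rho$, with a positive lower bound on $\xi\cdot(z+\sigma\rho)$. Compactness of the unit sphere gives $\eta$.

2. *For each compact $D\subseteq K$ there is a compact $D'\subseteq K$ with $D\subseteq\operatorname{conv}(D'\ominus B)$ for all $B\in\mathcal B$.*

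   Let $X\in K$. Since $K$ is an open cone, there are integer points $V_1,\dots,V_{n+1}\in K$ such that $X$ is interior to $\operatorname{conv}\{0,V_1,\dots,V_{n+1}\}$. For some $0<\delta<1$, a fixed neighborhood of $X$ lies in $\operatorname{conv}\{W,V_1,\dots,V_{n+1}\}$ whenever $\|W\|\le3\delta$. By Step 1, the compact set

   $$\{V_1,\dots,V_{n+1}\}\cup\{(p,2\delta)\mid\|p\|\le\delta,\ \xi\cdot p\ge\eta\}\subseteq K$$

   serves for this neighborhood. Cover $D$ by finitely many such neighborhoods.

3. Let $D_0$ consist of one point of $K$ with $t<\varepsilon$, and put $D_{j+1}=D_j'$. Choose a rational polytope $P$ with $D_r\subseteq P\subseteq K$, and minimize $t$. By induction, $D_{r-j}\subseteq P^{(j)}$. Hence $0<\operatorname{val}(P)\le\operatorname{val}(P^{(r)})<\varepsilon$. The polytope $P$ contains mixed integer points, and each of them has $x\ne0$ and therefore $t>1$. □

The dependence on $n$ in Theorem 2 cannot be removed either.

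**Proposition 5.** *Let $f=(\frac12,\dots,\frac12)$ and $P=\{(x,t)\mid t\ge\|x-f\|_1\}$, with objective $t$. At least $n/8$ rounds of right simplex cuts are needed to halve the gap.*

*Proof.* Here $\operatorname{val}(P)=0$ and $\operatorname{val}(P_I)=n/2$. It suffices to show that $P^{(r)}\supseteq P+(0,2r)$. Assume this for $r$, and let $g\ge0$ be a $B$-cut for $P^{(r)}$. The cut is valid for $P_I$, so the linear part of $g$ is nonnegative on the recession cone of $P$. We thus need only show that $g(f,2r+2)\ge0$.

Suppose not. Choose $e\in\{\pm e_1,\dots,\pm e_n\}$ along which $g$ decreases fastest. If $\|x-f-e\|_1\le1$, then $(x,2r+2)$ lies in $P^{(r)}$ and violates the cut, so $x\in\operatorname{int}B$. Each function $u_i$ in the frame of $B$ has a nonzero integer coefficient and is positive on this ball. Hence $u_i(f+e)>1$ for all $i$, which contradicts $\theta\cdot u(f+e)<1$. □

## 6 Other Sets with a Unique Lifting

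Let $\mathcal U$ be the family of all maximal lattice-free sets in $\mathbb R^n$ whose gauge function has a unique minimal lifting for some interior point $f$. We use the covering criterion of Basu et al. [7]; see also [2, Sect. 2]. It implies that if a polytope $B$ has a unique minimal lifting with respect to $f$, then for every $p\in\mathbb R^n$ there are $w,w'\in\mathbb Z^n$ with

$$\pi(p+w)+\pi(-f-p+w')=1. \tag{10}$$

**Proposition 6.** *Every bounded $B\in\mathcal U$ contains an integer point from each residue class modulo $2\mathbb Z^n$.*

*Proof.* Let $z\in\mathbb Z^n$ and $p=(z-f)/2$. Then $-f-p=p-z$. By (10), $\pi(p+w)\le1/2$ for some $w\in\mathbb Z^n$. Hence $z+2w=f+2(p+w)\in B$. □

**Proposition 7.** *Let $Q\subseteq\mathbb R^m$ be a full-dimensional simplex with an integer point in the relative interior of each facet. There is a full-dimensional rational simplex $Q'\subseteq\operatorname{int}Q$ such that every lattice-free set containing $Q'$ is bounded and has all its integer points in $Q$.*

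*Proof.* Let $Q_j\subseteq\operatorname{int}Q$ be rational simplices converging to $Q$, and let $S_j\supseteq Q_j$ be any lattice-free sets. Let $z_i$ be the given integer point on the $i$-th facet. Choose a halfspace $H_{ij}\supseteq S_j$ with $z_i$ on its boundary.

Any limit of $H_{ij}$ as $j\to\infty$ contains $Q$ and has $z_i$ on its boundary, so it is the halfspace of the $i$-th facet. Hence the sets $\bigcap_iH_{ij}$ are eventually simplices, and they converge to $Q$. For large $j$ they contain no integer point outside $Q$. Since the sets $S_j$ were arbitrary, some $Q_j$ has the required property. □

The first part of the next theorem uses a flat cone, as do the lower bounds in [3, 6]. The second part uses the argument of Cook et al. [14].

**Theorem 5.** *For the family $\mathcal U$, the following hold.*

1. *If $n\ge3$, then for every $\varepsilon>0$ there is a feasible rational system (1) with $n$ rows for which one round closes a fraction less than $\varepsilon$ of the gap.*
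2. *If $n\ge4$, there are a rational polytope in $\mathbb R^n\times\mathbb R$ with gap $1$ and a number $\alpha>0$ such that, for every $r$, the gap after $r$ rounds is at least $\alpha^{2r}$.*

*Proof of (1.)* Let $b_0,\dots,b_{n-1}$ be the barycentric coordinates of the simplex $\operatorname{conv}\{0,e_1,\dots,e_{n-1}\}$. With indices modulo $n$, put

$$Q=\{y\in\mathbb R^{n-1}\mid b_i(y)+\gamma(1-b_{i+1}(y))\ge0\ \text{ for all } i\}.$$

For small $\gamma>0$, this is a simplex whose only integer points are $0,e_1,\dots,e_{n-1}$, one in the relative interior of each facet. Let $Q'$ be given by Proposition 7, with vertices $v^1,\dots,v^n$ and a rational interior point $c$. Choose an integer $N\ge2$ such that every translate of $(N/3)Q'$ contains an integer point. For rational $0<\eta\le1/N$, put

$$f=(c,\eta),\qquad r^j=(v^j-c,\,-\eta),\qquad P=f+\operatorname{cone}\{r^1,\dots,r^n\},$$

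and minimize $\sum_js_j$. The section of $P$ at $x_n=0$ is $Q'$, which has no integer point. So the integer points of $P$ have $x_n\le-1$. Thus $\operatorname{val}(P)=0$ and $\operatorname{val}(P_I)>1/\eta$.

Suppose that some $B\in\mathcal U$ has $f$ and all the points $f+Nr^j$ in its interior. Then $\operatorname{int}B$ contains a translate of $NQ'$ at the height $(1-N)\eta\in(-1,0)$. If $B$ had a point with $x_n=\pm2$, convexity would put a translate of $(N/3)Q'$ at the height $\pm1$ into $\operatorname{int}B$. This is impossible, so $|x_n|<2$ on $B$.

The section of $B$ at $x_n=0$ is lattice-free and contains $Q'$. By Proposition 7, it is bounded and has at most $n$ integer points. Therefore $B$ is bounded and has at most $n$ integer points with $x_n$ even. Since $n<2^{n-1}$, this contradicts Proposition 6.

Hence every $B$-cut with $B\in\mathcal U$ is satisfied by $f$ or by some $f+Nr^j$. Its linear part is nonnegative on each $r^j$, because the cut is valid for $P_I$. So the cut is satisfied by $f+N\sum_jr^j$, and $\operatorname{val}(P^{(1)})\le nN$. The fraction of the gap closed is less than $nN\eta$, and $N$ does not depend on $\eta$. □

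*Proof of (2.)* Let $R$ be the Type 3 triangle with vertices $(\frac13,\frac43)$, $(-\frac23,\frac13)$ and $(\frac43,-\frac23)$. Its only integer points are $(0,0)$, $(1,0)$ and $(0,1)$, one in the relative interior of each side. For $w\in\mathbb R^{n-2}$, let

$$\sigma(w)=3-w_1-\frac{w_2+\dots+w_{n-2}}{n-3},$$

and put

$$Q=\{(y,w)\in\mathbb R^2\times\mathbb R^{n-2}\mid w\ge0,\ \sigma(w)\ge0,\ y\in\sigma(w)R\}.$$

This is a simplex with integral vertices. They are the vertices of $3R\times\{0\}$, the point $(0,3e_1)$, and the points $(0,3(n-3)e_i)$ for $i\ge2$.

If $(y,w)\in Q$ and $w\ge\mathbf 1$, then $\sigma(w)\le1$, and $\sigma(w)R\subseteq R$ because $0\in R$. It follows that $Q$ is lattice-free and contains no integer point with all coordinates odd.

Each facet of $Q$ has an integer point in its relative interior. For the three facets that correspond to the sides of $R$, take $(y,\mathbf 1)$ with $y\in R\cap\mathbb Z^2$. For the facet $w_i=0$, take $y=(1,0)$ and $w=\mathbf 1-e_i$, where $\sigma(w)>1$. Let $Q'$ be given by Proposition 7. By Proposition 6, no $B\in\mathcal U$ contains $Q'$.

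Fix a rational $c\in Q'$, let $P=\operatorname{conv}\big((Q\times\{1\})\cup\{(c,0)\}\big)$, and minimize the last coordinate. Then $\operatorname{val}(P)=0$ and $P_I=Q\times\{1\}$. Since $Q'$ is a compact subset of $\operatorname{int}Q$, there is $0<\alpha<1$ with

$$Q'\subseteq\alpha p+(1-\alpha)Q\qquad\text{for all }p\in Q'.$$

Suppose that $(c,1-\delta)\in P^{(r)}$, and let $B\in\mathcal U$. Choose $p\in Q'\setminus\operatorname{int}B$. Then $(p,1-\alpha\delta)\in P^{(r)}\ominus B$. The point $(c,1-\alpha^2\delta)$ is a convex combination of this point and a point of $P_I$, so it satisfies every $B$-cut for $P^{(r)}$. By induction, $(c,1-\alpha^{2r})\in P^{(r)}$ for all $r$. □

## 7 Conclusion

We studied rounds of cuts from right simplices, which have at most $n+1$ facets and an explicit unique minimal lifting. For rational mixed integer programs with $n$ integer variables and a finite optimum, $O(n^3\omega^2\log(1/\varepsilon))$ rounds leave at most a fraction $\varepsilon$ of the integrality gap, whatever the data. A data-independent guarantee needs $2^{n-1}+1$ facets in a single round. By Theorems 2 and 4, it needs exactly $n+1$ facets when the number of rounds may depend on $n$. By Theorem 5, no family of uniquely liftable maximal lattice-free sets in $\mathbb R^n$ gives such a guarantee in one round for $n\ge3$, or gives finite convergence on all instances for $n\ge4$.

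The number of rounds needed to halve the gap lies between $n/8$ and $O(n^3\omega^2)$, and its true order remains open. It would also be interesting to obtain a comparable rate using only the rows of optimal tableaux.
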